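# MEMORIZATION AND LEARNING TIME: A LOSS VARIANCE PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Memorized examples are often learned late. The main theorem of *Memorization and the Orders of Loss* (Theorem 4.1 there) formalizes this by bounding the learning time of a sample in terms of memorization, stability and loss variance. We show that this theorem is false as stated, so no proof at full strength exists. The counterexample is a linear model with one weight. We then prove a corrected bound, valid for every learning threshold τ, in three elementary steps. It yields the original inequality with the original constants whenever τ is at least three times the product of the smoothness constant and the initial loss. The factor three cannot be lowered. The proof uses no convergence analysis and no leave-one-out argument.

## 1 INTRODUCTION

The memorization score of Feldman (2020) requires retraining, whereas learning time can be read from a single run. An inequality between them would therefore be useful. *Memorization and the Orders of Loss* (Anonymous), cited below as [MOL], proposes one in its Theorem 4.1. It asserts that, with confidence $1-\delta$,

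$$
\mathbb E_\phi[T_z]-\hat T_{ref}\le \frac{T_{max}L}{\mathbb E_\phi[\ell(w_0)]}\left(\mathrm{mem}(z)+\frac{2\beta}{L}+\frac{2\sigma_l}{L\sqrt\delta}\right). \tag{$\star$}
$$

We regard this as the main theorem of [MOL], since its Theorems 4.2–4.4 and 4.6 all build on the same argument. That argument combines SGD convergence, a transfer from weight gradients to input gradients, and a leave-one-out comparison.

Our aim was a simpler proof of $(\star)$ in its stated generality. **We do not give one, because the statement is false in that generality.** Our contributions are:

- A counterexample to $(\star)$, variants of which also refute Theorems 4.2–4.4 and 4.6 of [MOL] (Theorem 1).
- A corrected bound for all thresholds, with a short self-contained proof (Theorem 2).
- A proof of $(\star)$ itself when $\tau\ge3\mathcal L\,\ell(w_0)$, and a proof that the constant 3 is optimal (Theorem 3).
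- A two-line bound on learning time by cumulative gradient and cumulative loss (Theorem 4).

## 2 NOTATION AND BACKGROUND

**Notation.** The training set is $S=(z_1,\dots,z_m)$, where $z=(x,y)$ and $x\in\mathbb R^n$. An algorithm with randomness $\phi$ produces weights $w_0,\dots,w_N$, where $N=T_{max}$. The sample loss is $\ell(w,z)\ge0$. The training loss is $\ell(w)=\frac1m\sum_i\ell(w,z_i)$, and we assume $\mathbb E_\phi[\ell(w_0)]>0$. Put

$$
G_t(z)=\|\nabla_x\ell(w_t,z)\|^2,\qquad \mathrm{CSG}(z)=\sum_{t=0}^{N}G_t(z),\qquad \mathrm{CSL}(z)=\sum_{t=0}^{N}\ell(w_t,z).
$$

**Learning Time.** Fix $\tau>0$. Following Equation 4 of [MOL], $T_z$ is the least $T\in\{1,\dots,N\}$ with

$$
\frac1T\sum_{t<T}G_t(z)\le\tau. \tag{1}
$$

If there is none, we set $T_z=N$. In $(\star)$, $\hat T_{ref}$ is the expected learning time of a reference sample, which [MOL] allows to be one that is learned almost immediately.

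**Memorization and Stability.** The score $\mathrm{mem}(z)$ is the absolute change in the probability of predicting the label of $z$ when $z$ is deleted from $S$. The algorithm is $\beta$-stable if deleting any one sample changes the expected population loss by at most $\beta$ (Kearns & Ron, 1997).

**Input Smoothness.** At every iterate and for every label, the map $x\mapsto\nabla_x\ell(w_t,(x,y))$ is $\mathcal L$-Lipschitz on $\mathbb R^n$.

**Loss Variance.** At every iterate of every run,

$$
\frac1m\sum_i\big(\ell(w_t,z_i)-\ell(w_t)\big)^2\le\sigma_l^2. \tag{2}
$$

This matches the proofs in [MOL], where one sample estimates the training loss to within $\sigma_l/\sqrt\delta$. Accordingly, "with confidence $1-\delta$" means for at least a $1-\delta$ fraction of the samples.

**Original Assumptions.** The hypotheses of $(\star)$ are smoothness (which [MOL] uses in both inputs and weights), the variance bound, $\beta$-stability, $0\le\ell\le L$, and SGD with bounded unbiased gradient estimates.

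## 3 RELATED WORK

Condition (1), the proxies CSL and CSG, and the use of Chebyshev's inequality on sample losses come from [MOL]. Ravikumar et al. (2025; 2026) also relate these proxies to memorization and learning time. As described by Chakrabartty et al. (2026), those papers define the proxies through a randomly stopped iterate. We have not examined their proofs and make no claim about their theorems. We know of no other argument for $(\star)$ and no earlier counterexample.

Our one analytic tool is the classical self-bounding property of smooth nonnegative functions (Srebro et al., 2010; Orabona, 2019), which we reprove. Chakrabartty et al. (2026, Theorem 1) apply the same idea in input space to bound an unsquared version of CSG by CSL. The second inequality of our Theorem 4 is the squared counterpart, and we do not claim it as new.

## 4 LEARNING TIME AND LOSS VARIANCE

### 4.1 The Original Bound

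**Theorem 1 (Memorization does not bound learning time).** *For every $N\ge2$ and $\delta\in(0,1)$, there is an instance satisfying the original assumptions in which:*

- *$\sigma_l=0$, every memorization score is $0$, and $\ell(w_0)\ge1/2$;*
- *SGD is $\beta$-stable for every $\beta>0$;*
- *the reference sample has learning time $1$, and more than a $\delta$ fraction of the samples have learning time $N$.*

*Hence $(\star)$ fails for every $\beta<1/8$.*

**Sketch of Proof.** Fit $wx$ to two points on the line $y=x$, with a cost that depends on the relative error. The points have equal losses at every $w$, but their input gradients differ by an arbitrary factor. The full proof is in Appendix B.1.

**Interpreting Theory.** The right side of $(\star)$ depends only on losses and predictions at data points. Learning time depends on derivatives in $x$, which those values do not determine. Appendix B.3 locates the faulty steps in the original argument.

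### 4.2 The Corrected Bound

Put $\varepsilon=\tau/(3\mathcal L)$. Let $T_\varepsilon$ be the least $T\in\{1,\dots,N\}$ with $\frac1T\sum_{t<T}\ell(w_t)\le\varepsilon$, or $N$ if there is none. This reference time depends only on the training loss curve.

**Theorem 2 (Loss variance bounds learning time).** *Assume input smoothness and (2). For any training algorithm and any $\tau>0$, with confidence $1-\delta$,*

$$
\mathbb E_\phi[T_z]-\mathbb E_\phi[T_\varepsilon]\le\frac{T_{max}}{\varepsilon}\cdot\frac{2\sigma_l}{\sqrt\delta}. \tag{3}
$$

**Sketch of Proof.** A sample still unlearned at time $T_\varepsilon$ has average loss above $3\varepsilon/2$, while the dataset has average loss at most $\varepsilon$. By (2), few samples deviate so much. The full proof is in Appendix A.1.

**Interpreting Theory.** Compared with $(\star)$, the reference time becomes $T_\varepsilon$, and the initial loss is replaced by the target loss $\varepsilon$. After these two changes, the memorization and stability terms are unnecessary.

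**Theorem 3 (Sharp threshold for the original bound).** *Assume input smoothness and (2).*

*(a) If $\tau\ge3\mathcal L\,\ell(w_0)$ in every run, then $(\star)$ holds with confidence $1-\delta$, simultaneously for all reference samples.*

*(b) Part (a) is false if $3$ is replaced by any $r<3$, even under all the original assumptions.*

**Sketch of Proof.** Part (a) is the case $T_\varepsilon=1$ of Theorem 2. For (b), we train slowly on one sample of loss $1/2$ and many of loss $1/3$. The full proofs are in Appendices A.2 and B.2.

**Interpreting Theory.** Part (a) concerns large thresholds, while [MOL] has small ones in mind. By (b), this restriction is not an artifact of our proof. For small thresholds one should use (3).

### 4.3 Cumulative Gradient and Cumulative Loss

**Theorem 4 (CSG and CSL bound learning time).** *Under input smoothness, every sample in every run satisfies*

$$
\tau\,(T_z-1)\le\mathrm{CSG}(z)\le2\mathcal L\,\mathrm{CSL}(z).
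$$

**Sketch of Proof.** Use the failure of (1) at time $T_z-1$, then self-bounding. The full proof is in Appendix A.3.

**Remark on Assumptions.** Theorem 1 does not depend on how we resolved the ambiguities in [MOL].

- In the example, $\sigma_l=0$ whether it denotes a variance or a standard deviation, over the training set or the population.
- Memorization is zero whether it is measured by accuracy or by loss.
- The failure occurs in every run, on every dataset containing both points.
- Both points meet (1) by time $N$, so our convention for unlearned samples is not used.
- Differentiating in the label as well as the input only doubles every $G_t$.

One could make $(\star)$ true by taking the slowest sample as the reference. Its left side would then be nonpositive, and it would say nothing.

## 5 CHECKING THE BOUNDS ON AN EXAMPLE

**Setup.** Take the instance of Appendix B.1 with $w_0=2$ and step size $1/2$. The training loss is $4^{-t}/2$, the threshold is at most $16/(3N)$, and the slow sample $a$ has $T_a=N$.

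**Results.** The entries below are derived in Appendices B.1 and B.4.

| Statement | What it implies | Correct? |
|---|---|---|
| [MOL], Theorem 4.1 | $T_a\le1+4\beta N$ for all $\beta>0$ | No |
| [MOL], Theorem 4.2 | $T_a\le16/9$ | No |
| Theorem 4, first inequality | $T_a\le N+2$ | Yes |

**Takeaways.** The original bounds fail even with geometric convergence and a small threshold. The first inequality of Theorem 4 is tight here to within two iterations.

## 6 CONCLUSION

Inequality $(\star)$ does not follow from its stated assumptions. It holds above a sharp threshold, and a corrected form holds at every threshold, both by the same three-step argument. Memorization plays no part in that argument. We do not dispute the correlations measured in [MOL], but explaining them requires further assumptions on the data or the model.

## REFERENCES

Anonymous. Memorization and the orders of loss: A learning dynamics perspective. Manuscript under double-blind review. Cited as [MOL].

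A. Chakrabartty et al. Learning dynamics reveal adversarial distance and membership risk. arXiv:2612.39494, 2026.

V. Feldman. Does learning require memorization? A short tale about a long tail. In *STOC*, pp. 954–959, 2020.

M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. In *COLT*, pp. 152–162, 1997.

F. Orabona. Online learning: A modern introduction using convex optimization. arXiv:1912.13213, 2019.

D. Ravikumar, E. Soufleri, A. Hashemi, and K. Roy. Towards memorization estimation: Fast, formal and free. In *ICML*, PMLR 267:51314–51340, 2025.

D. Ravikumar, E. Soufleri, A. Hashemi, and K. Roy. Memorization through the lens of sample gradients. In *ICLR*, 2026.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, pp. 2199–2207, 2010.

# APPENDIX

## A PROOFS OF THE BOUNDS

### A.1 Proof of Theorem 2

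*Step 1: loss bounds gradient.* Let $f(x)=\ell(w_t,(x,y))$. Nonnegativity and smoothness give

$$
0\le f\big(x-\nabla f(x)/\mathcal L\big)\le f(x)-\frac{\|\nabla f(x)\|^2}{2\mathcal L},
\qquad\text{so}\qquad G_t(z)\le2\mathcal L\,\ell(w_t,z). \tag{4}
$$

*Step 2: a late sample deviates from the mean.* Fix a run and put

$$
D(z)=\frac1{T_\varepsilon}\sum_{t<T_\varepsilon}\big(\ell(w_t,z)-\ell(w_t)\big).
$$

Suppose $T_z>T_\varepsilon$. Then $T_\varepsilon<N$, so the average of $\ell(w_t)$ over $t<T_\varepsilon$ is at most $\varepsilon$. Also (1) fails at $T_\varepsilon$, so by (4) the average of $\ell(w_t,z)$ exceeds $\tau/(2\mathcal L)=3\varepsilon/2$. Thus $D(z)>\varepsilon/2$. Since $T_z\le N$, it follows that every sample, late or not, satisfies

$$
T_z-T_\varepsilon\le\frac{2N}{\varepsilon}\,|D(z)|. \tag{5}
$$

*Step 3: few samples deviate.* The time $T_\varepsilon$ is the same for all samples, so Jensen's inequality and (2) give

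$$
\frac1m\sum_i\big(\mathbb E_\phi|D(z_i)|\big)^2\le\mathbb E_\phi\Big[\frac1{T_\varepsilon}\sum_{t<T_\varepsilon}\frac1m\sum_i\big(\ell(w_t,z_i)-\ell(w_t)\big)^2\Big]\le\sigma_l^2.
$$

By Markov's inequality, $\mathbb E_\phi|D(z)|\le\sigma_l/\sqrt\delta$ for at least a $1-\delta$ fraction of the samples. Taking expectations in (5) proves (3). ∎

### A.2 Proof of Theorem 3(a)

In every run $\ell(w_0)\le\varepsilon$. Hence $T_\varepsilon=1\le\hat T_{ref}$ and $\mathbb E_\phi[\ell(w_0)]\le\varepsilon$. Since $\mathrm{mem}(z)$ and $\beta$ are nonnegative, (3) implies $(\star)$. ∎

### A.3 Proof of Theorem 4

The first inequality is trivial if $T_z=1$. Otherwise (1) fails at $T_z-1$, so $\tau(T_z-1)<\sum_{t<T_z-1}G_t(z)\le\mathrm{CSG}(z)$. Summing (4) over $t$ gives the second inequality. ∎

## B COUNTEREXAMPLES

**Setup.** Let $\psi$ be the even function with $\psi(0)=0$ and

$$
\psi'(u)=\max\{0,\min\{u,\,1,\,3-u\}\}\qquad(u\ge0).
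$$

Then $0\le\psi\le2$, $|\psi'|\le1$, and $\psi'$ is 1-Lipschitz. Also $\psi(u)=u^2/2$ on $[0,1]$ and $\psi(u)=u-1/2$ on $[1,2]$.

The labels are $1$ and $K=2N$. The model outputs $wx$ and predicts the nearest label, with ties going to $1$. The loss and its input derivative are

$$
\ell(w,(x,y))=\psi\Big(\frac{wx}{y}-1\Big),\qquad \partial_x\ell=\frac wy\,\psi'\Big(\frac{wx}{y}-1\Big).
$$

All our data points have $0<x\le y$, so $\partial_w\ell$ is bounded by 1 and is 1-Lipschitz in $w$. All iterates will lie in $[1,w_0]$, so $\partial_x\ell$ is $w_0^2$-Lipschitz in $x$. The boundedness and smoothness assumptions therefore hold with $L=2$ and $\mathcal L=w_0^2$.

### B.1 Proof of Theorem 1

Let the data distribution be supported on $a=(1,1)$ and $b=(K,K)$. Let $S$ contain both points, with more than a $\delta$ fraction of its entries equal to $a$. Run SGD with uniform sampling from $w_0\in\{2,3\}$, using any step size $\eta\in(0,1)$. Note that $\ell(w_0)\ge1/2$.

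Both points have loss $\psi(w-1)$ at every $w$. Hence $\sigma_l=0$, and the iterates depend neither on the dataset nor on the samples drawn. So all memorization scores vanish, and SGD is $\beta$-stable for every $\beta>0$.

With $u_t=w_t-1$, the update is $u_{t+1}=u_t-\eta\min\{u_t,1\}$. Thus $u_t$ is positive and strictly decreasing, and so is $G_t(a)=(w_t\min\{u_t,1\})^2$. Choose

$$
\tau=\frac1N\sum_{t<N}G_t(a). \tag{6}
$$

Running averages of a strictly decreasing sequence strictly decrease, so $T_a=N$. On the other hand,

$$
G_0(b)=G_0(a)/K^2\le G_0(a)/N\le\tau,
$$

so $T_b=1$. With reference $b$, inequality $(\star)$ at $a$ would give

$$
N-1\le 2\beta N/\ell(w_0)\le4\beta N.
$$

For $\beta<1/8$ the right side is less than $N/2\le N-1$, a contradiction. ∎

### B.2 Proof of Theorem 3(b)

Choose $m\ge2$ so large that $p=1/m$ satisfies $6/(2+p)>r$. Put $N=2m+2$ and $\delta=p(1-p)$. The data distribution is supported on

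$$
a=(1,1),\qquad b=\Big(\tfrac12\big(1+\sqrt{2/3}\big),\,1\Big).
$$

Let $S$ consist of one copy of $a$ and $m-1$ copies of $b$. Start at $w_0=2$, so that $\mathcal L=4$. The initial losses are $1/2$ and $1/3$, so $\ell(w_0)=(2+p)/6$. Use the full-batch gradient, which is unbiased, with step size $\eta\le1/(2N)$.

For $w\in[3/2,2]$, both residuals $wx-1$ lie in $(0,1]$. On any dataset drawn from $\{a,b\}$, each step therefore lowers $w$ by an amount in $(0,\eta]$, and all iterates lie in $[2-N\eta,2]$. So the algorithm is stable with $\beta=N\eta$. It always predicts label 1 on both points, so all memorization scores are zero.

The sequence $G_t(a)=w_t^2(w_t-1)^2$ strictly decreases. Defining $\tau$ by (6) thus gives $T_a=N$. Let $\sigma_l$ be the least constant satisfying (2). As $\eta\to0$,

$$
\tau\to4,\qquad\beta\to0,\qquad\frac{\sigma_l}{\sqrt\delta}\to\frac16,\qquad\frac{\tau}{\mathcal L\,\ell(w_0)}\to\frac6{2+p}>r.
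$$

Since $G_0(b)=8/3$, we have $T_b=1$ for small $\eta$. With reference $b$, the left side of $(\star)$ at $a$ is then $N-1$. The right side tends to

$$
\frac{2N}{2+p}=N-\frac{N}{2m+1}<N-1.
$$

So for small $\eta$ we have $\tau\ge r\mathcal L\,\ell(w_0)$, yet $(\star)$ fails on a fraction $p>\delta$ of the samples. ∎

### B.3 Where the Original Argument Fails

Three steps in Appendix E.2 of [MOL] are invalid.

1. The upper bound in its Equation 31 is set equal to $\tau$ at each sample's learning time. Condition (1) does not imply this equality.
2. After its Equation 34, leave-one-out losses are added and subtracted, but the compensating terms have the wrong signs.
3. A loss gap at an intermediate iterate is identified with the memorization score, which concerns final predictions.

The first step produces Equation 33 of [MOL], namely $T_b(\ell(w_{T_a})-\ell(w_0))=T_a(\ell(w_{T_b})-\ell(w_0))$. Adding this identity as a hypothesis does not rescue $(\star)$. In Appendix B.1, take $w_0=3$ and $\eta=1/N$. Then $\ell(w_t)=3/2-t/N$, so the identity holds exactly while $(\star)$ fails.

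### B.4 The Dependent Theorems

We use Appendix B.1 with $w_0=2$ and reference $b$. Thus $T_{ref}=1$, $\sigma_l=0$, and the optimal loss is zero. As in [MOL], $\lambda$ is defined by $\ell(w_{T_{ref}})=(1-\lambda)\ell(w_0)$.

**Theorem 4.2 of [MOL].** Take $\eta=1/2$. Then $\ell(w_t)=4^{-t}/2$, $\lambda=3/4$ and $\mathrm{CSL}(a)<2/3$. The theorem asserts $T_a\le\mathrm{CSL}(a)/(\lambda\ell(w_0))<16/9$, but $T_a=N\ge2$.

In this instance $G_t(a)\le4\cdot4^{-t}$, so $\tau\le16/(3N)$. Also $\mathrm{CSG}(a)=N\tau+G_N(a)\le(N+1)\tau$. These give the remaining figures in Section 5.

**Theorem 4.4 of [MOL].** Take $\eta=1/(4N)$. The theorem's constants are $C_5=1/22$, $C_6=0$ and $C_7=\beta-30$, so it asserts $\mathrm{CSL}(a)\le30-\beta$. But $\ell(w_t)=\frac12(1-\eta)^{2t}\ge\frac14$ for $t\le N$. Hence $\mathrm{CSL}(a)>30$ once $N\ge120$.

**Theorems 4.3 and 4.6 of [MOL].** These do not assume a bounded loss. Replace $\psi(u)$ by $cu^2/2$, take $\eta=1/(2c)$, and define $\tau$ by (6). The iterates are $w_t=1+2^{-t}$, the gradients along them are bounded, and $T_a=N$ for every $c>0$. Theorem 4.3 asserts

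$$
T_a\le\frac{k_{gw}\,\mu\,N}{2\lambda\,\ell(w_0)}\,\mathrm{CSG}(a).
$$

Here $k_{gw}$ depends only on the inputs and iterates, $\lambda=3/4$, and the Polyak–Łojasiewicz constant is $\mu=c$. Since $\ell(w_0)=c/2$ and $\mathrm{CSG}(a)$ is proportional to $c^2$, the right side tends to zero as $c\to0$. The first inequality of Theorem 4.6 fails by the same scaling, and its extra hypotheses hold because the loss is quadratic and the gradient noise is zero.

Theorem 4.5 of [MOL] does not involve learning time, and we do not address it.
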